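# Security and Efficiency in Many-Agent Learning: A Tight Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Crandall and Goodrich ask a learner that sees only its own actions and payoffs to be *secure* against all associates and nearly pareto *efficient* in self play. They measure security by the pure-strategy maximin value and efficiency against single joint actions. We determine the cost of strengthening either standard. A learner has *security horizon* $w$ if, from every state it can reach, its expected average payoff over the next $w$ episodes is at least its maximin value minus $\varepsilon$. Fix $m\ge16$ actions per agent and $\varepsilon\le1/100$. Under the original standards, a horizon independent of $N$ is compatible with $\varepsilon$-efficiency in all $N$-agent games. If security is measured by the mixed-strategy maximin value, or efficiency against mixtures of joint actions, or both, the shortest possible horizon is $\Theta(\log N)$. The lower bounds allow unlimited memory, and the matching algorithms use a known bound on $N$. We also show that no single finite automaton meets either stronger pair of standards for all $N$, when security must hold with probability one.

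## 1 Introduction

An agent in a repeated game may know nothing beyond its own actions and the payoffs they bring. Crandall and Goodrich [7] call this a *minimal information environment*. They argue that a learner in such an environment should resist exploitation and should cooperate with copies of itself, and they propose a simple satisficing algorithm, SALT, for the purpose.

Their standards are modest in two ways. First, security refers only to the pure-strategy maximin value. They observe that Exp3 [3] secures the mixed-strategy value, suspect that doing so destroys efficiency, and suggest combining SALT with Exp3 as future work. Second, efficiency is measured only against single joint actions, so the agents need not find compromises in which they take turns.

In this paper, we show that both restrictions mark a real boundary. Past it, an agent must be willing to wait longer for its security guarantee as the population grows. For fixed $m\ge16$ and $\varepsilon\le1/100$, we prove three things.

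1. **The security horizon must grow logarithmically.** Table 1 gives its optimal order under each pair of standards.
2. **No fixed finite automaton can cross the boundary.** An automaton that is secure with probability one fails each stronger pair of standards once $N$ is large. If it tosses fair coins and is secure against associates who see its state, it needs $\Omega(\log N)$ states.
3. **The loss can be almost total.** With enough actions and small enough $\varepsilon$, mixed-secure learners with short horizons all earn nearly 0 in a game where one joint action pays all of them nearly 1.

| | Efficient against joint actions | Efficient against mixtures |
|---|---|---|
| **Pure maximin** | $\Theta(1)$ | $\Theta(\log N)$ |
| **Mixed maximin** | $\Theta(\log N)$ | $\Theta(\log N)$ |

*Table 1: The shortest security horizon compatible with efficiency in all games with at most $N$ agents.*

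The main result is the lower bound in the bottom left cell. In its game, payoffs are deterministic and the cooperative outcome is easy to find. The obstacle is that secure agents must keep testing their environment, and the tests of many agents interfere with one another.

Section 2 gives definitions and reviews earlier work. Section 3 establishes two tools, and Section 4 proves the lower bounds. Sections 5 and 6 describe and analyze the matching algorithms. Section 7 concludes.

## 2 Background and Related Literature

### 2.1 Terms and Definitions

A game has $N$ agents, each with $m$ actions, and deterministic payoffs $r_i(\mathbf a)\in[0,1]$. It is repeated in episodes $t=1,2,\dots$, and agent $i$ receives $r_i^t$ in episode $t$. Write $\bar r_i=\limsup_T\frac1T\sum_{t\le T}r_i^t$.

**Definition 1.** *(Learner)* A learner has a set of states and a possibly random initial state. In each episode it draws an action from a distribution determined by its state. It then draws its next state from a discrete distribution determined by its state, action and payoff. Different learners randomize independently.

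The state may contain the learner's whole history. A learner with finitely many states is a *finite automaton*.

The other agents are the learner's *associates*. They may coordinate and may observe all past actions, but not the learner's current action. *Informed* associates also see its current state, as does the exploiter in [7, Section 4.1.2]. A state is *reachable* in a game if some behavior of the associates leads to it with positive probability.

### 2.2 Measures of Solution Quality

The pure and mixed maximin values of agent $i$ are

$$v_i^{\rm pure}=\max_{a_i}\min_{\mathbf a_{-i}}r_i(a_i,\mathbf a_{-i}),\qquad v_i^{\rm mix}=\max_{\pi_i}\min_{\mathbf a_{-i}}r_i(\pi_i,\mathbf a_{-i}).$$

The next two definitions have a pure and a mixed version, according to which value $v_i$ denotes. They are required in every game with at most $N$ agents when a bound $N$ is given, and in every game otherwise.

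**Definition 2.** *(Secure)* A learner is $\varepsilon$-secure if, against all associates, $\liminf_T\frac1T\sum_{t\le T}r_i^t\ge v_i-\varepsilon$ with probability one.

The definition in [7] asks only for high probability. Our results on automata use probability one.

**Definition 3.** *(Security Horizon)* A learner is $\varepsilon$-secure with horizon $w$ if, from every reachable state and against all associates, the expected average of its next $w$ payoffs is at least $v_i-\varepsilon$.

We will often use the martingale strong law in the following form. Cut time into windows of equal length. A bound on the conditional mean of a bounded quantity in every window also bounds its long-run average, almost surely. In particular, Definition 3 implies Definition 2.

**Definition 4.** *(Efficient)* Play is $\varepsilon$-efficient if for every joint action $\mathbf a$, some agent has $\bar r_i\ge r_i(\mathbf a)-\varepsilon$. It is $\varepsilon$-efficient *against mixtures* if the same holds for every probability distribution over joint actions.

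Table 1 gives the least horizon of an $\varepsilon$-secure learner whose self play is $\varepsilon$-efficient with probability at least $1/2$ in every game with at most $N$ agents.

### 2.3 Related Literature

Three lines of work are closest to ours.

*Efficient learning.* SALT builds on the aspiration learning of Karandikar et al. [11]. Arieli and Babichenko [2] reach nearly efficient payoffs in generic two-agent games. Marden, Young and Pao [13] make welfare-maximizing joint actions stochastically stable in interdependent games, with noise that vanishes while the game stays fixed. Powers and Shoham [15] and Tossou et al. [18] combine safety with cooperation when the other agent's actions are observed.

*Limits of uncoupled learning.* Hart and Mas-Colell [9] prove impossibility results for convergence to Nash equilibrium with limited recall. Babichenko [4] shows that reaching efficient, individually rational outcomes can take time exponential in $N$. Our bounds instead concern payoffs after unlimited time. Shah and Marden [16] show that welfare maximization cannot survive a single deviant. In our games nobody deviates, and the damage comes from the precautions alone.

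*Cooperation in large groups.* Pai, Roth and Ullman [14] and Sugaya and Wolitzky [17] show that equilibrium cooperation fails in large, imperfectly monitored populations unless agents are patient enough. We assume neither equilibrium incentives nor outside noise.

We know of no earlier lower bound that separates pure from mixed security by its effect on efficiency.

Several ingredients are borrowed. The intuition that a finite-state test cannot drive its error to zero is due to Hellman and Cover [10]. Appendix A uses the first-cycle game of Ehrenfeucht and Mycielski [8]. The fact that mixtures can be approximated with logarithmic support, and may need it, is due to Althöfer [1] and Lipton and Young [12]. It underlies Sections 4.2 and 5. Communicating through actions is a standard device in multi-player bandits [5].

## 3 Properties of Secure Learners

We treat three kinds of restriction together. Throughout, $0<p\le1/2$ and $\log$ has base 2.

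**Definition 5.** *(Limited)* A group of $N$ learners, all $\varepsilon$-secure, is *$c$-limited* if one of the following holds.

- **(A)** They have a common horizon $w\le c\log N$.
- **(B)** Each has at most $K$ states, uses no nonzero probability below $p$, and is $\varepsilon$-secure against informed associates, where $K\log(1/p)\le c\log N$.
- **(C)** Each has at most $K$ states and uses no nonzero probability below $p$, where $2^K\log(1/p)\le c\log N$.

The learners may differ, and each may know $N$ and its own index.

### 3.1 Resistance

**Definition 6.** *(Resistance)* Consider a game in which a learner has maximin value $v$. The learner *$(w,\gamma)$-resists* if the following holds from every reachable state. For every deterministic strategy of the associates, and every sequence $\rho\in[0,1]^w$ with mean at most $v-2\varepsilon$, its next $w$ payoffs differ from $\rho$ with probability at least $\gamma$.

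**Lemma 1.** *Fix a game and an $\varepsilon$-secure learner.*

*(a) If the learner has horizon $w$, it $(w,\varepsilon)$-resists.*

*(b) Suppose it has at most $K$ states and uses no nonzero probability below $p$ in this game. Let $\kappa=K$ if it is $\varepsilon$-secure against informed associates, and $\kappa=2^K$ otherwise. Then it $(w,p^{2w})$-resists for every $w>2\kappa/\varepsilon$.*

*Proof.* In (a), the expected average payoff is at least $v-\varepsilon$. It is also at most $v-2\varepsilon$ plus the probability that the payoffs differ from $\rho$. Part (b) is proved in Appendix A. □

### 3.2 Decoupling the Agents

In our games, all payoffs are determined by an *outcome* $Z(\mathbf a)$ that takes few values. Fix the learners' states at the start of a window of $w$ episodes. Let $P$ be the law of their actions in that window.

An outcome sequence $\omega=(Z_1,\dots,Z_w)$ determines a payoff sequence $\rho_i(\omega)$ for each agent. Let $P_\omega$ be the law of the actions when each learner is run separately and is fed $\rho_i(\omega)$ whatever it plays. The agents are independent under $P_\omega$.

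**Lemma 2.** *An array of actions with outcome sequence $\omega$ has the same probability under $P$ and $P_\omega$. Moreover, under $P$, the agents' actions in an episode are independent given the earlier actions in the window.*

*Proof.* The array fixes all payoffs. Its probability is a sum, over the agents' state paths, of a product over agents. This sum factors into one term per agent, namely the probability of that agent's actions when it is fed its payoffs. This proves the first claim. Applying the same factorization to prefixes proves the second. □

## 4 Limits on Efficiency

Let $F$ be a finite field of order $n\le m$. We identify the actions with $F$. Any further actions are duplicates, which we do not distinguish from the originals.

Each construction has a dimension $d=\log_nN-O(1)$ and a three-agent *test game* that does not depend on $N$. Dummy agents can be added to the test game if the learners expect exactly $N$ agents.

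Suppose $c$ is small enough and $N$ large enough, in terms of $\varepsilon$ and $n$. By Lemma 1, $c$-limited learners then all $(w,\gamma)$-resist in the test game, for common values satisfying

$$1\le w\le d/4,\qquad \gamma\ge n^{-d/4}.\tag{1}$$

In cases (B) and (C), take $w=\lfloor2\kappa/\varepsilon\rfloor+1$.

### 4.1 Mixed-Strategy Security

Let $q\ge2$ divide $n$, and let $1/q\le u<1$. Partition $F$ into sets $F_1,\dots,F_q$ of equal size, with $1\in F_1$. Let $d$ be the largest integer with $qn^d\le N$. Let $E$ be the extension field of $F$ of degree $d$, and fix an $F$-linear map $\ell:E\to F$ with $\ell(1)=1$.

**The Table Game.** For each nonzero $x\in E$ there is a *table* of $q$ seated agents $(x,1),\dots,(x,q)$. The remaining agents are spectators. The outcome is

$$Z(\mathbf a)=\sum_{(x,s)}a_{(x,s)}\,x\in E.$$

- If $Z=0$, every agent receives $u$.
- If $Z\ne0$, agent $(x,s)$ receives 1 when $\ell(Z/x)\in F_s$ and 0 otherwise. Spectators receive 0.

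Thus each table has exactly one winner unless $Z=0$. A seated agent that plays uniformly makes $\ell(Z/x)$ uniform, and at most one of its actions gives $Z=0$. Hence its mixed maximin value is at least

$$\frac1q-\frac{1-u}{n}.\tag{2}$$

**The test game.** One associate guesses an action, and another names a payoff in $\{0,u,1\}$. The learner receives the named payoff if the guess is right, and 1 otherwise. Its mixed maximin value is $1-1/n$. Correct guesses can reproduce any finite history from the Table Game. Every state reachable in the Table Game is therefore reachable in the test game.

Fix the states at the start of a window. An agent's *forecast* in an episode is its most likely action, given its own actions and payoffs so far in the window. Ties are broken by a fixed rule. The agent *surprises* if it plays any other action.

Call episode $t$ *fresh* if $Z_t$ lies outside the $F$-linear span of the earlier outcomes in the window, and *stale* otherwise. The span of no outcomes is $\{0\}$, so an episode with $Z_t=0$ is always stale.

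The proof sets two facts against each other. Many simultaneous surprises almost always make an episode fresh. Yet many agents win in every fresh episode. These agents have no evidence against the test game, so they must surprise in the stale episodes.

**Lemma 3.** *Suppose the seated agents act independently, and each has a designated most likely action. For any $U\subseteq E$ and $R>0$, the probability that $Z\in U$ and at least $R$ seated agents depart from their designated actions is at most $nq|U|/R$.*

*Proof.* Let $B$ be this event. For $\mathbf a\in B$ and a departing agent $j$, obtain $\mathbf a'$ by resetting $j$ to its designated action. Then $\Pr(\mathbf a')\ge\Pr(\mathbf a)$.

The pair $(\mathbf a,j)$ is determined by $\mathbf a'$, $j$ and the nonzero difference $\lambda=a_j-a'_j$. If $j$ sits at table $x$, then $\lambda x\in U-Z(\mathbf a')$. Given $\mathbf a'$, there are at most $n$ choices of $\lambda$, then at most $|U|$ choices of $x$, and then $q$ choices of seat. Summing over all pairs $(\mathbf a,j)$ gives $R\Pr(B)\le nq|U|$. □

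**Lemma 4.** *Suppose all learners $(w,\gamma)$-resist in the test game, relative to the mixed maximin value, and (1) holds. Put*

$$f=\frac{1/n+2\varepsilon}{1-u}.$$

*From any reachable states of the learners in the Table Game, the probability that $Z=0$ in at least $fw$ of the next $w$ episodes is at most*

$$n^{d^2}\exp(-n^{d/2}/8)+qd^2n^{-d/4}.\tag{3}$$

*Proof.* Let $R=n^{d/2}/(2w)$. Let $B$ be the event that some stale episode has at least $R$ surprises among the seated agents.

*Step 1: $B$ is unlikely.* Condition on the actions before episode $t$. The span of the earlier outcomes is then a fixed set of size at most $n^{w-1}$. By Lemma 2, the current actions are independent, and the forecasts are their most likely values. Applying Lemma 3 and summing over $t$ gives

$$P(B)\le \frac{wqn^w}{R}=2qw^2n^{w-d/2}\le qd^2n^{-d/4}.$$

*Step 2: many agents are lucky.* Fix an outcome sequence $\omega$ with at least $fw$ zeros. Call a seated agent *lucky* if it receives 1 in every fresh episode of $\omega$.

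The fresh outcomes are linearly independent, and there are at most $w$ of them. As $y$ ranges over $E$, the maps $Z\mapsto\ell(yZ)$ range over all $F$-linear functionals on $E$. Hence at least $n^{d-w}$ nonzero elements $y$ satisfy $\ell(yZ_t)=1$ for every fresh $t$. For each such $y$, agent $(1/y,1)$ is lucky.

*Step 3: lucky agents surprise in stale episodes.* Let $i$ be lucky, and write $\rho=\rho_i(\omega)$. The mean of $\rho$ is at most

$$1-f(1-u)=1-1/n-2\varepsilon.$$

In the test game, let the associates guess $i$'s forecast and name $\rho_t$ in episode $t$. The resulting payoffs equal $\rho$ exactly when $i$ does not surprise in any episode with $\rho_t<1$. Until such a surprise occurs, $i$ is fed the same payoffs as under $P_\omega$.

By resistance, $i$ therefore surprises in an episode with $\rho_t<1$ with $P_\omega$-probability at least $\gamma$. Such an episode is stale in $\omega$, because $i$ is lucky.

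*Step 4: summing over $\omega$.* These events are independent under $P_\omega$. Their expected number is at least $\gamma n^{d-w}\ge n^{d/2}$. By the Chernoff bound, at least $n^{d/2}/2$ of them occur, except with probability $\exp(-n^{d/2}/8)$. When that many occur, some stale episode of $\omega$ has at least $R$ surprises. Lemma 2 now gives

$$P(\text{the outcome sequence is }\omega\text{ and }B\text{ fails})\le\exp(-n^{d/2}/8).$$

There are at most $n^{dw}\le n^{d^2}$ outcome sequences. Summing over them and adding $P(B)$ gives (3). □

**Theorem 1.** *Let $m\ge16$ and $0<\varepsilon\le1/100$. There is $c>0$ such that, for every sufficiently large $N$, some $N$-agent game has the following properties.*

*(i) One joint action pays $3/4$ to every agent.*

*(ii) If the agents use any $c$-limited, mixed $\varepsilon$-secure learners, then almost surely $\bar r_i\le0.7$ for every $i$.*

*If $q\ge2$ is a power of two, $m\ge q^3$ and $0<\varepsilon\le q^{-3}$, the same statement holds with $1-1/q$ in (i) and $6/q$ in (ii).*

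*Proof.* Use the Table Game. The all-zero joint action pays everyone $u$.

For large $N$, the bound (3) is below $\varepsilon$. The conditional expected frequency of $Z=0$ in each window is then at most $f+\varepsilon$. The same bound holds almost surely for its long-run frequency. Spectators therefore earn at most $f+\varepsilon$.

The total payoff at a table is $qu$ when $Z=0$ and 1 otherwise. A seated agent has $q-1$ neighbors at its table. By security, each of them earns at least (2) minus $\varepsilon$ in the long run. Subtracting their earnings from the total gives

$$\bar r_i\le\frac1q+(qu-1)(f+\varepsilon)+(q-1)\Big(\frac{1-u}{n}+\varepsilon\Big).\tag{4}$$

For the first statement, take $n=16$, $q=2$ and $u=3/4$. Then $f+\varepsilon\le0.34$, and the right side of (4) is below $0.696$.

For the second, take $n=q^3$ and $u=1-1/q$. Then $f+\varepsilon\le4/q^2$, and the right side of (4) is at most $5/q+2/q^2\le6/q$. □

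The agents do not fail for lack of exploration. Uniformly random play produces $Z=0$ with probability $n^{-d}\ge q/N$ in every episode. They find the cooperative outcome but cannot remain there.

### 4.2 Efficiency Against Mixtures

We now return to pure security and strengthen efficiency instead. Take $n=16$, and let $d$ be the largest integer with $n^d\le N$. Label each agent with a nonzero vector $x\in F^d$, using every such vector at least once.

**The Veto Game.** If any agent plays 0, the outcome is a *veto* and everyone receives $1/4$. Otherwise the outcome is $Z=(a_1,\dots,a_d)$. An agent with label $x$ then receives 0 if $\sum_jx_jZ_j=0$, and 1 otherwise.

**Theorem 2.** *Let $m\ge16$ and $0<\varepsilon\le1/100$. There is $c>0$ such that the following holds in the Veto Game for every sufficiently large $N$. Some mixture of joint actions pays every agent at least $14/15$. Yet any $c$-limited, pure $\varepsilon$-secure learners almost surely have $\bar r_i\le0.34$ for every $i$.*

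*Proof.* If all agents choose independent uniform nonzero actions, each receives 0 with probability at most $1/15$. This gives the mixture.

In the test game, an associate names a payoff in $\{0,1/4,1\}$. The learner receives $1/4$ if it plays 0, and the named payoff otherwise. Its pure maximin value is $1/4$. Every state reachable in the Veto Game is reachable here, and we may assume (1).

Fix an outcome sequence $\omega$ with at least $8\varepsilon w$ episodes that are not vetoes. At least $n^{d-w}-1$ labels are orthogonal to all the vectors in $\omega$. Agents with these labels receive $1/4$ at vetoes and 0 otherwise. Their payoff sequence $\rho$ has mean at most $1/4-2\varepsilon$.

For $\omega$ to occur, each of these agents must avoid action 0 whenever $\rho_t=0$. Apply resistance to the associate who names $\rho_t$ in episode $t$. It shows that each agent does so with $P_\omega$-probability at most $1-\gamma$. By Lemma 2 and independence,

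$$P(\omega)\le(1-\gamma)^{n^{d-w}-1}\le\exp(1-n^{d/2}).$$

There are at most $n^{d^2}$ outcome sequences. For large $N$, the total probability of such $\omega$ is therefore below $\varepsilon$. The long-run frequency of episodes without a veto is then at most $9\varepsilon$, almost surely. Hence $\bar r_i\le1/4+9\varepsilon\le0.34$. □

**Corollary 1.** *Let $m\ge16$ and $0<\varepsilon\le1/100$, and fix a finite automaton.*

*(a) If it is mixed $\varepsilon$-secure, then for every large $N$ there is an $N$-agent game in which its self play is almost surely not $\varepsilon$-efficient.*

*(b) If it is pure $\varepsilon$-secure, the same holds for $\varepsilon$-efficiency against mixtures.*

*Proof.* The theorems use condition (C) only through Lemma 1, applied to the test game. That game has three payoff values, so the automaton uses finitely many probabilities in it. Thus $K$ and $p$ are constants, and the inequality in (C) holds for large $N$. □

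Condition (B) gives a bound for automata that are designed for a given $N$. To meet either stronger pair of standards while remaining secure against informed associates, they need

$$K\log(1/p)=\Omega(\log N).$$

## 5 An Algorithm with a Logarithmic Horizon

**Theorem 3.** *For all $m,N\ge2$ and $0<\varepsilon,\delta<1$, there are learners with the following properties in all games with at most $N$ agents.*

*(a) One is mixed $\varepsilon$-secure with horizon $O(\varepsilon^{-6}m\log m\,\log(N/\varepsilon))$. Its self play is $\varepsilon$-efficient against mixtures with probability at least $1-\delta$.*

*(b) Another is pure $\varepsilon$-secure with horizon $O(m/\varepsilon^2)$. Its self play is $\varepsilon$-efficient with probability at least $1-\delta$.*

Theorems 1–3 together establish Table 1. The learners below are meant only to match the horizon bounds, and they use very large amounts of memory and time.

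Let $J=\lceil10/\varepsilon\rceil$ and $\eta=1/J$. Each learner rounds its payoffs down to multiples of $\eta$, and we write $g_i$ for the rounded payoff function. Play is divided into blocks. The first episode of each block is reserved for a *survey* of the game.

### 5.1 Surveying the Game

Number the actions $1,\dots,m$. Each agent draws a uniform name from $\{1,\dots,D\}$, where $D=\lceil N^2/\delta\rceil$. In self play the names are distinct with probability at least $1-\delta$. We assume this whenever we analyze self play.

A *sweep* uses $m^D$ survey episodes to list all vectors $b\in\{1,\dots,m\}^D$ in a fixed order. The agent named $j$ plays $b_j$. In the first sweep, each agent records $g_i$ as a function of $b$. Say that name $j$ *influences* agent $i$ if this function depends on $b_j$.

Name $j$ sends one bit using a further sweep. It plays normally to send 0, and always plays action 1 to send 1. Every other agent that it influences sees a discrepancy from its recorded function exactly when the bit is 1.

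The agents make $D$ passes through the names. On its turn, each agent sends all the named payoff functions it knows, in a code of fixed length. At the end, every agent knows the payoff functions of its ancestors in the influence graph.

An agent is a *planner* if the set $C$ consisting of itself and its ancestors is strongly connected. It can check this from what it knows. Such a set exists, because every finite directed graph has a strongly connected component with no incoming edges. The members of $C$ hold identical information, and their rounded payoffs depend only on their own joint action.

After the survey, agents play action 1 in the reserved episodes. Against arbitrary associates, a learner follows the same schedule. It may then obtain a wrong plan or no plan, and its security will not depend on which.

### 5.2 Auditing and Planning

We use the following bound for Exp3 [3], in the form given in [6, Theorem 3.1]. Over $h$ episodes with payoffs in $[0,1]$, against adaptive associates, its expected total payoff is at least

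$$\max_a\mathbb E\sum_t g_i(a,\mathbf a_{-i}^t)-\sqrt{2hm\ln m}.$$

A *run* is a fresh execution of Exp3 for $h=\lceil2m\ln m/\eta^2\rceil$ episodes. Let $v$ be the learner's mixed maximin value in the rounded game. Every run has conditional expected average payoff at least $v-\eta$. Put $k=\lceil\eta^{-2}\ln(2N/\eta)\rceil$, and call $kh$ consecutive episodes a *segment*.

The planners in $C$ compute the following, using fixed rules to break ties. Let $e$ be their vector of expected average rounded payoffs when they all perform a run together. Let $y$ maximize $\sum_{i\in C}y_i$ over the convex hull of their rounded payoff vectors, subject to $y\ge e$. The constraint is feasible, since $e$ lies in that hull.

Their *plan* is a sequence of $kh$ joint actions of $C$ that gives each member an average of at least $y_i-\eta$. To see that one exists, sample independently from a mixture with payoff vector $y$. By Hoeffding's inequality, the sample fails with probability at most $Ne^{-2kh\eta^2}<1$.

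> **Algorithm 1: One block, for agent $i$.**
>
> 1. Play one survey episode.
> 2. *Audit.* Perform $k$ runs. Set the aspiration level $\alpha_i$ to their average rounded payoff.
> 3. Play $J$ *main* segments. In each one:
>    - A. If there is a plan, and no earlier main segment of this block averaged below $\alpha_i-2\eta$, follow the plan.
>    - B. Otherwise, perform $k$ runs.

## 6 Properties of the Algorithm

Sections 6.1 and 6.2 prove Theorem 3(a), and Section 6.3 proves Theorem 3(b).

### 6.1 Security

Condition on everything before a block. By the Azuma–Hoeffding inequality,

$$\Pr(\alpha_i<v-2\eta)\le e^{-2k\eta^2}\le\eta.$$

Thus $\beta=\min(\alpha_i-2\eta,\ v-\eta)$ satisfies $\mathbb E\beta\ge v-5\eta$.

Every main segment that follows the plan averages at least $\beta$, with at most one exception. Every other main segment has conditional expected average at least $\beta$. The main segments therefore have expected average at least $\mathbb E\beta-1/J\ge v-6\eta$.

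The audit has expected average at least $v-\eta$, and the survey episode is at most a fraction $\eta$ of the block. Hence the block has expected average at least $v-7\eta$.

Let $w$ be the length of $J$ blocks. Any window of $w$ episodes contains at least $J-1$ whole blocks. Its expected average payoff is therefore at least

$$v-8\eta\ge v_i^{\rm mix}-9\eta\ge v_i^{\rm mix}-\varepsilon.$$

Finally, $w=J(1+(J+1)kh)$ has the stated order.

### 6.2 Efficiency

Consider self play after the survey, and fix a set $C$ of planners as in Section 5.1. Its audit consists of $k$ independent runs with mean vector $e$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ every member has $\alpha_i\le e_i+\eta$.

On that event the plan pays each member at least $y_i-\eta\ge\alpha_i-2\eta$ on average. It is therefore followed in all the main segments, which fill at least a fraction $1-2\eta$ of the block.

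For $C$, the blocks are independent and identically distributed. Almost surely, then, $\bar r_i\ge y_i-4\eta$ for every $i\in C$.

Let $\mu$ be any mixture of joint actions. We cannot have $g_i(\mu)>y_i$ for all $i\in C$, since this would contradict the choice of $y$. Hence some $i\in C$ satisfies

$$r_i(\mu)\le y_i+\eta\le\bar r_i+\varepsilon.\qquad\square$$

### 6.3 Pure-Strategy Security

Pure security needs no statistical audit. For each action, the learner keeps a *record* of the lowest rounded payoff it has yielded, initially 1. Let $\alpha_i$ be the largest record. It is never below the rounded pure maximin value $v$, and in self play it equals $v$ after the first sweep.

A block now consists of one survey episode and $J$ further episodes. The planners in $C$ consider their joint actions that give every member at least its rounded pure maximin value. Their joint maximin action is one of these. They choose as their plan one with the largest sum of rounded payoffs.

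In each block, an agent with a plan follows it until it pays less than $\alpha_i$. In all other non-survey episodes, the agent plays an action whose record is $\alpha_i$.

An episode can pay less than $v$ only if it is a survey episode, ends the plan for that block, or lowers a record. Records are lowered at most $mJ$ times in all. A window of $w$ episodes therefore contains at most $2\eta w+4+mJ$ such episodes. For $w=(m+4)J^2$, its average payoff is at least $v-3\eta\ge v_i^{\rm pure}-\varepsilon$.

In self play the plan is never abandoned, so each member of $C$ earns at least its planned rounded payoff minus $\eta$. No joint action improves the rounded payoff of every member, since it would be an eligible plan with a larger sum. Play is therefore $2\eta$-efficient. □

## 7 Conclusions and Future Work

The suspicion of Crandall and Goodrich is correct for fixed finite automata and for all learners with short security horizons: mixed-strategy security prevents efficiency. It is not correct in general, since a horizon of order $\log N$ suffices. The same threshold governs efficiency against mixtures. Any hybrid of SALT and Exp3 that is mixed secure with a horizon independent of $N$ must therefore be inefficient in some large game.

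Several questions remain. Our lower bounds use at least 16 actions and games with only three payoff values, and we have not settled the case of two actions. Corollary 1 does not cover automata that are secure only with high probability. Finally, although the horizon bounds are tight in $N$, we do not know whether $O(\log N)$ states suffice for an automaton that tosses fair coins.

## Appendix A

*Proof of Lemma 1(b).* Fix a reachable starting state. Put $\theta=v-3\varepsilon/2$. We may assume $\theta\ge0$, since otherwise no sequence $\rho$ qualifies in Definition 6.

For informed associates, let the *position* be the learner's state. For ordinary associates, let it be the set of states consistent with the starting state and the joint actions since then. In either case there are at most $\kappa$ positions, and the associates can track the current one.

Consider a game of perfect information on these positions. The associates choose their joint action. An opponent, Chance, then chooses any possible action of the learner and a possible next position. The *weight* of the move is the learner's payoff. Against deterministic associates, every path of $w$ moves has probability at least $p^{2w}$, because some sequence of learner states realizes it.

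Following [8], stop when a position first repeats. The associates win if the resulting cycle has mean weight at most $\theta$. This game is finite, so one side has a winning strategy.

That side can keep using its strategy forever, by deleting each cycle from the recorded path as it closes. Every deleted cycle is won by that side, and fewer than $\kappa$ moves remain undeleted at any time.

Suppose the associates win. From the starting state, they can then surely hold the learner's long-run average to at most $\theta<v-\varepsilon$. The starting state is reached with positive probability at some fixed episode, under some behavior of the associates. They can follow that behavior and then act as if the state had been reached. This contradicts security with probability one.

Hence Chance wins. Against any deterministic associates, there is then a path of $w$ moves with total weight at least

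$$\theta(w-\kappa)\ge\theta w-\kappa>(v-2\varepsilon)w.$$

Its payoffs differ from $\rho$, and it has probability at least $p^{2w}$. □
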